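# Maximizing the True Positive Rate in Polynomial Time When One Concave ROC Curve Dominates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the linear biomarker combination with the highest true positive rate (TPR) at a fixed false positive rate is computationally hard in general. We study the case in which some linear combination has a concave ROC curve that dominates those of all other linear combinations. No risk model is assumed, and nonlinear combinations may perform much better. Suppose that the biomarkers have a bounded moment of order $\alpha>1$ and that combinations normalized by an anchor biomarker have bounded densities. Put $r=\min(1/2,\,1-1/\alpha)$. With $n$ cases and $n$ controls, a polynomial-time procedure comes within $n^{-r}$ of the best area under the curve and within $n^{-r/2}$ of the best TPR, up to logarithms and factors polynomial in the number of biomarkers. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time procedure that returns a linear rule improves on the exponent $r/2$ over this class, although exhaustive search attains $1/2$. In particular, the best polynomial-time exponent for the TPR is then $1/4$ even for bounded biomarkers.

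*Keywords:* Biomarker combinations; Computational complexity; False positive rate; Isotonic regression; True positive rate.

## 1 Introduction

Meisner, Carone, Pepe and Kerr (2019) proposed choosing a linear combination of biomarkers to maximize the TPR at a clinically acceptable false positive rate (FPR). They wanted a distribution-free method that remains usable when there are too many biomarkers for grid search. Their consistency theorem concerns a near-global maximizer of a nonconvex criterion, while their software uses local optimization. This leaves open what can be guaranteed for a combination that can actually be computed.

We address this question when one linear combination is best among linear combinations at every FPR and has a concave ROC curve. Under moment and density conditions, we show that this qualitative assumption makes the problem tractable. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we then determine the best exponent of $n$ that a polynomial-time linear rule can achieve, allowing polynomial factors in the dimension.

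The answer depends on the performance measure. With finite variances, the area under the ROC curve (AUC) can be optimized at the usual rate $n^{-1/2}$. For the TPR at a fixed FPR, exhaustive search also attains $n^{-1/2}$, but polynomial time allows only $n^{-1/4}$. With only a bounded first moment, or without concavity, no polynomial rate can be guaranteed.

## 2 Background

### 2.1 ROC Curve and Related Measures

Let $X\in\mathbb R^p$ have law $F_1$ in cases ($D=1$) and $F_0$ in controls ($D=0$). The linear rule $(\theta,\delta)$ is positive when $\theta^\top X>\delta$. For $t\in(0,1)$, let $\mathrm{TPR}^*(t)$ be the supremum of the TPR over linear rules with FPR at most $t$. We measure the loss of a rule by
$$\ell_t(\theta,\delta)=\max\{0,\ \mathrm{FPR}(\theta,\delta)-t,\ \mathrm{TPR}^*(t)-\mathrm{TPR}(\theta,\delta)\}.$$

It is convenient to rotate the ROC plot by setting
$$m_\theta(\delta)=(\mathrm{TPR}+\mathrm{FPR})/2,\qquad j_\theta(\delta)=\mathrm{TPR}-\mathrm{FPR}.$$
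For a continuously distributed score, $j_\theta=J_\theta\circ m_\theta$, where $J_\theta$ is 2-Lipschitz on $[0,1]$ and vanishes at both ends. The ROC curve is concave exactly when $J_\theta$ is, and $\mathrm{AUC}(\theta)=\frac12+\int_0^1J_\theta$.

Let $J^c_\theta$ be the least concave majorant of $J_\theta$. Let $\bar J$ be the least concave function lying above the points $(m_\theta(\delta),j_\theta(\delta))$ of all linear rules. Both are 2-Lipschitz and vanish at 0 and 1. Define
$$\bar A=\frac12+\int_0^1\bar J,\qquad \Delta(\theta)=\int_{\mathbb R}(\bar J-J_\theta)\{m_\theta(\delta)\}\,d\delta .$$
Then $\bar A$ is at least the AUC of every linear combination. Also, $\Delta(\theta)=0$ exactly when the ROC curve of $\theta$ is concave and dominates every linear rule.

### 2.2 Biomarker Combinations

Su and Liu (1993) showed that a dominating linear combination exists for normal biomarkers with proportional covariance matrices. Its curve is concave when the matrices are equal. A dominating concave curve also exists whenever the risk is an increasing function of a linear score (McIntosh and Pepe, 2002; Pepe, Cai and Longton, 2006).

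Dominance among linear combinations is weaker than this single-index model. For example, let controls be uniform on an ellipsoid and cases be uniform on a translate of it. All projections have the same log-concave shape, so Fisher's combination has a dominating concave curve. Yet the risk is in general not a function of any linear score.

Exhaustive empirical optimization attains loss $O\{(p\log n/n)^{1/2}\}$ for all distributions (Cannon et al., 2002; Scott and Nowak, 2005). Huang and Sanda (2022) and Huang (2026) give finer statistical theory. The underlying optimization problem is NP-hard even to approximate (Guruswami and Raghavendra, 2009). Convex relaxations give guarantees for surrogate errors (Rigollet and Tong, 2011).

The closest algorithmic work concerns the Isotron of Kalai and Sastry (2009), which learns Lipschitz single-index models. Hu, Tian and Yang (2024) analyzed it without a model. For bounded covariates, they showed that a nonlinear aggregate of its iterates competes with bounded linear scores under convex matching losses. Bateni et al. (2026) give a single-index predictor of this kind, without a polynomial-time claim. Our procedure is a projected Isotron, and Lemma 1 is an ROC counterpart of the regret inequality of Hu, Tian and Yang.

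Our main contribution is the matching lower bound. Zhang, Wainwright and Jordan (2014) derived a gap between statistical and computational rates from worst-case complexity in sparse regression. The use of concave powers to force integrality appears in Ge, Jiang and Ye (2011).

## 3 Methodology

### 3.1 Description

We take the first biomarker as an anchor and work in $\Theta=\{1\}\times[-1,1]^{p-1}$. Round each observation $X$ toward zero to a dyadic vector $x$ with $\|x-X\|_1\le n^{-2}$. Let $P_n$ denote the average over the $n$ cases and $n$ controls.

For $u\in\Theta$, let $\pi_u$ be the nondecreasing least-squares regression of $D$ on $u^\top x$, and put
$$v(u)=4P_n\{(D-\pi_u)x\}.$$
Set $G=1+P_n\|x\|_1$ and $K=\lceil\sqrt{n/p}\,\rceil$. Starting from $u_1=(1,0,\dots,0)$, compute
$$u_{k+1}=\mathrm{Proj}_\Theta\{u_k+v(u_k)/(KG)\}.$$
Let $\hat\theta$ be the one of $u_1,\dots,u_n$ with the largest empirical AUC, counting ties as one half. Let $\hat\delta_t$ be the smallest threshold at which its empirical FPR is at most $t$.

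### 3.2 Statistical and Computational Properties

Fix $\alpha\ge1$ and $\kappa\ge1$, and put $r=\min(1/2,\,1-1/\alpha)$. We use the following conditions.

1. The data are independent random samples of size $n\ge3$ from $F_1$ and $F_0$.
2. For $d\in\{0,1\}$, $E(\|X\|_1^\alpha\mid D=d)\le\kappa^\alpha$.
3. For $d\in\{0,1\}$ and $\theta\in\Theta$, the score $\theta^\top X$ has density at most $\kappa$ given $D=d$.
4. Some $\theta^*\in\Theta$ has a concave ROC curve that dominates every linear rule.

**Theorem 1.** *Assume conditions (1)–(3). There is an absolute constant $C$ such that, with*
$$B_n=\kappa\inf_{\theta\in\Theta}\Delta(\theta)+C\kappa^2\Big(\frac{p\log n}{n}\Big)^{r}\log n,$$

*(a) $E\{\bar A-\mathrm{AUC}(\hat\theta)\}\le B_n$; and*

*(b) $E\,\ell_t(\hat\theta,\hat\delta_t)\le CB_n^{1/2}/t$ for every $t\in(0,1)$.*

*Under condition (4), the first term of $B_n$ is zero.*

By a *polynomial-time procedure* we mean a randomized algorithm that receives the data to a number of binary places polynomial in $n$ and $p$, runs in time polynomial in its input length, and returns a linear rule. It *attains exponent $\gamma$* over a class of distributions if, for some constant $C$, it has $E\,\ell_t\le Cp^Cn^{-\gamma}$ for all $n$, all $p$ and all distributions in the class.

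**Theorem 2.** *Fix a rational $t\in(0,1)$, $\alpha\ge1$ and $\kappa\ge20$. If a polynomial-time procedure attains an exponent $\gamma>r/2$ under conditions (1)–(4), then $\mathrm{NP}=\mathrm{RP}$. For $\alpha\ge2$, this remains true when the class is restricted to $\|X\|_1\le20$.*

Thus, unless $\mathrm{NP}=\mathrm{RP}$, the supremum of the attainable exponents is exactly
$$\frac r2=\min\Big(\frac14,\ \frac{\alpha-1}{2\alpha}\Big).$$
The AUC exponent $r$ is then also optimal among polynomial-time procedures with values in $\Theta$, because Lemma 3 would turn a larger one into a TPR exponent above $r/2$.

Concavity cannot be omitted.

**Proposition 1.** *Let $t=1/4$ and $\kappa=101$, and delete the word "concave" from condition (4). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time procedure attains a positive exponent, even when $\|X\|_1\le101$.*

The proofs are in Appendices A, B and C. For Theorem 1, the inner product $(\theta-u)^\top v(u)$ controls an area between ROC curves, and the iteration makes it small. A gap of height $\varepsilon$ has area at least of order $\varepsilon^2$, which explains the square root.

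For Theorem 2, we encode a coloring problem in a fraction $\varepsilon$ of the population, near the threshold of interest. This encoding violates dominance. A power law moves the violation to distant thresholds and shrinks it to nearly $\varepsilon^2$. There we repair it exactly, by a perturbation that depends on the unknown coloring but is too small to detect from the sample.

### 3.3 Implementation Details

Each iteration needs one sort and one run of the pool-adjacent-violators algorithm. The projection resets the first coordinate to 1 and clips the others to $[-1,1]$. The total cost is $O\{n^2(p+\log n)\}$ operations on rationals of polynomial length. The procedure does not use $\alpha$ or $\kappa$, and $\hat\theta$ does not depend on $t$.

Every nonzero combination is a positive multiple of a point on one of the $2p$ faces of $[-1,1]^p$. If no anchor is known and condition (3) holds on every face, one can run the iteration on each face and keep the iterate with the best empirical AUC. The same proof applies.

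## 4 Discussion

Under conditions (1)–(3), a dominating concave ROC curve is enough to find a near-optimal linear combination in polynomial time. The guarantee weakens continuously with $\Delta$ when curves cross or are not concave. The normal model with unequal proportional covariances is covered only through this term.

The lower bound applies to every polynomial-time method that returns a linear rule, including local optimization of a smoothed TPR from any efficiently computed starting value. It is a worst-case statement, and the hard ROC curves have a corner at the target FPR. It does not apply to nonlinear rules. The best exponent for smooth ROC curves and the best dependence on $p$ remain open. We have not studied numerical performance.

## Appendix A: Proof of Theorem 1

Hats denote empirical quantities computed from the rounded data. Let $\hat J_u^c$ be the least concave majorant of the points $(\hat m_u(\delta),\hat j_u(\delta))$. For $\theta,u\in\Theta$, define
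$$I(\theta,u)=\int_{\mathbb R}\big[j_\theta(\delta)-J_u^c\{m_\theta(\delta)\}\big]d\delta,\qquad \hat I(\theta,u)=\int_{\mathbb R}\big[\hat j_\theta(\delta)-\hat J_u^c\{\hat m_\theta(\delta)\}\big]d\delta .$$

**Lemma 1.** *For all $\theta,u\in\Theta$, we have $(\theta-u)^\top v(u)\ge\hat I(\theta,u)-\hat I(u,u)$.*

*Proof.* Let $\Pi(m)$ be the integral over $[0,m]$ of the decreasing rearrangement of $\pi_u$ under $P_n$. Isotonic regression gives the slopes of the least concave majorant of the cumulative sums of $D$, taken in decreasing order of score (Robertson, Wright and Dykstra, 1988, Chapter 1). Hence $4\Pi(m)=2m+\hat J^c_u(m)$ and $P_n(D-\pi_u)=0$.

For $H=\{\theta^\top x>\delta\}$, we have $4P_n(D1_H)=2\hat m_\theta(\delta)+\hat j_\theta(\delta)$. Also $P_n(\pi_u1_H)\le\Pi\{\hat m_\theta(\delta)\}$, with equality if $\theta=u$. Therefore
$$\theta^\top v(u)=4\int_{\mathbb R}P_n\{(D-\pi_u)1(\theta^\top x>\delta)\}\,d\delta\ \ge\ \hat I(\theta,u),$$
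with equality if $\theta=u$. ∎

Put $\zeta=p\log n/n$. We may assume $\zeta\le1$ and $\kappa\le n$, since otherwise the theorem is trivial. By Jensen's inequality we may also assume $\alpha\le2$.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which the empirical TPRs, FPRs and AUCs of all $\theta\in\Theta$ are within $C\sqrt\zeta$ of their population values. Moreover,*
$$E\Big\{1_{\mathcal E}\sup_{\theta,u\in\Theta}|\hat I(\theta,u)-I(\theta,u)|\Big\}\le C\kappa\zeta^r\log n .$$

*Proof.* The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) implies the following for any law $F$ on $\mathbb R^p$. With probability at least $1-1/(2n)$, all open and closed halfspaces $H$ satisfy
$$|\hat F(H)-F(H)|\le C\{\sqrt{\zeta F(H)}+\zeta\}.$$
Let $\mathcal E$ be the event that this holds for the rounded data in both groups. For $\theta\in\Theta$, rounding changes each population rate by at most $\kappa n^{-2}\le\zeta$. The first claim follows, since the AUC is 1-Lipschitz in the supremum norm of each score distribution function.

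Let $g(m)=\sqrt{\zeta m(1-m)}+\zeta$, a concave function. If $|m-m'|\le Cg(m)$, then $g(m)$ and $g(m')$ agree up to a constant factor. Applying the inequality to $H$ and its complement therefore gives, on $\mathcal E$,
$$|\hat m_\theta-m_\theta|+|\hat j_\theta-j_\theta|\le C\min\{g(m_\theta),g(\hat m_\theta)\}.$$
Each point on either majorant is a convex combination of two points on the underlying curve. Concavity of $g$ and the Lipschitz property then give $|\hat J^c_u-J^c_u|\le Cg$. So the integrands of $\hat I$ and $I$ differ by at most $Cg\{m_\theta(\delta)\}$.

Take $\Lambda=\kappa\zeta^{-1/\alpha}$. Since $m_\theta(1-m_\theta)\le\min\{1,(\kappa/|\delta|)^\alpha\}$, the range $|\delta|\le\Lambda$ contributes at most
$$C\kappa\sqrt\zeta\int_0^{\zeta^{-1/\alpha}}\min(1,s^{-\alpha/2})\,ds+C\zeta\Lambda\le C\kappa\zeta^r\log n .$$
Each integrand is also bounded in absolute value by $4\min(m,1-m)$, with $m=m_\theta$ or $\hat m_\theta$ as appropriate. The range $|\delta|>\Lambda$ thus contributes at most
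$$4P_n(\|x\|_1-\Lambda)_++4E(\|X\|_1-\Lambda)_+,$$
where the last expectation is under $(F_0+F_1)/2$. This has mean at most $8\kappa^\alpha\Lambda^{1-\alpha}=8\kappa\zeta^r$. ∎

**Lemma 3.** *For $u\in\Theta$, let $\hat\delta$ be the smallest threshold with empirical FPR at most $t$. On $\mathcal E$,*
$$\ell_t(u,\hat\delta)\le (C/t)\big[\{\bar A-\mathrm{AUC}(u)\}^{1/2}+\zeta^{1/2}\big].$$

*Proof.* The FPR is at most $t+C\sqrt\zeta$. The function $\bar J-J_u$ is nonnegative, 4-Lipschitz and zero at both ends. Its maximum $M$ therefore satisfies $M^2/4\le\bar A-\mathrm{AUC}(u)$. Put $b=M/2+C\sqrt\zeta$, with $C$ from Lemma 2. We may assume $b<t$.

Take any rule with FPR $f_0\le t$ and TPR $f_1>0$. Put $\lambda=1-b/t$ and $m=\lambda(f_0+f_1)/2$. Concavity gives $\bar J(m)\ge\lambda(f_1-f_0)$. A threshold $\delta$ with $m_u(\delta)=m$ therefore has
$$\mathrm{FPR}(u,\delta)\le\lambda f_0+M/2\le t-C\sqrt\zeta,\qquad \mathrm{TPR}(u,\delta)\ge\lambda f_1-M/2\ge f_1-2b/t .$$
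Its empirical FPR is at most $t$, so $\hat\delta\le\delta$ and $\mathrm{TPR}(u,\hat\delta)\ge f_1-2b/t$. ∎

*Proof of Theorem 1.* Fix $\theta\in\Theta$. Projection does not increase the distance to $\theta$, and we have $\|u_1-\theta\|_2^2\le p$ and $\|v(u)\|_2\le4G$. Expanding $\|u_{k+1}-\theta\|_2^2$ and summing gives
$$\frac1n\sum_{k=1}^n(\theta-u_k)^\top v(u_k)\le\frac{pKG}{2n}+\frac{8G}{K}\le9G\sqrt{p/n}.$$
By Lemma 1, some iterate $u$ satisfies
$$I(\theta,u)-I(u,u)\le Z:=9G\sqrt{p/n}+2\sup|\hat I-I| .$$

Condition (3) gives $\int_0^1f\le\kappa\int f\{m_\vartheta(\delta)\}\,d\delta$ for every $f\ge0$ and $\vartheta\in\Theta$. Apply this to $f=\bar J-J_u^c$ with $\vartheta=\theta$, and to $f=J_u^c-J_u$ with $\vartheta=u$. Adding the results,
$$\bar A-\mathrm{AUC}(u)\le\kappa\{\Delta(\theta)+I(\theta,u)\}-\kappa I(u,u)\le\kappa\{\Delta(\theta)+Z\}.$$
On $\mathcal E$, selecting by empirical AUC costs at most a further $C\sqrt\zeta$. Since $EG\le2\kappa$, Lemma 2 gives (a). Lemma 3 and Jensen's inequality give (b). ∎

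## Appendix B: Proof of Theorem 2

We first build measures in the plane, with coordinates $(s,y)$ and scores $s+ay$, that penalize slopes $a$ far from $\{0,1\}$. Fix a rational $\beta\in[1/2,1)$. Let $w\le1/16$ be positive and sufficiently small in terms of $\beta$. Constants in Lemmas 4 and 5 depend only on $\beta$.

Let $R$ have density proportional to $(R-1)^3(2-R)^3$ on $[1,2]$, and let $V$ be independent and uniform on $(0,1)$. Define
$$\nu_R(d\rho)=\beta\rho^{-1-\beta}d\rho\ \text{ on }(w/2,R),\qquad \xi_R(d\rho)=(\beta/R)\rho^{-\beta}d\rho\ \text{ on }(0,R).$$
Let $\omega$ be the image of $\nu_R$ under $\rho\mapsto(wV,\rho)$ plus the image of $\xi_R$ under $\rho\mapsto(\rho+wV,R)$, averaged over $R$ and $V$. Its mass is $O(w^{-\beta})$. Define two further measures:

- $\Gamma_0$ is $\omega$ plus its image under $(s,y)\mapsto(s+y,-y)$.
- $\Gamma_1$ is the sum of the images of $\omega$ under $(s,y)\mapsto(s,0)$ and $(s,y)\mapsto(s+y,0)$, restricted to first coordinate greater than $2w$.

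Put $\sigma=\Gamma_0-\Gamma_1$, $\psi(a,\delta)=\sigma\{s+ay>\delta\}$ and $\Phi(a,\delta)=\omega\{s+ay>\delta\}$. For $\delta\ge2w$,
$$\psi(a,\delta)=\Phi(a,\delta)+\Phi(1-a,\delta)-\Phi(0,\delta)-\Phi(1,\delta),$$
so $\psi(0,\delta)=\psi(1,\delta)=0$. For $\delta<2w$, we have $\psi(a,\delta)\ge\psi(a,2w)$. Call $a$ *bad* if its distance from $\{0,1\}$ is at least $1/8$.

**Lemma 4.** *If $\delta\notin(1/2,5)$, then $\psi(a,\delta)\ge0$ for all $a$. If $a$ is bad and $\delta\le4w$, then $\psi(a,\delta)\ge cw^{-\beta}$, where $c>0$.*

*Proof.* The measure $\Gamma_1$ has no mass above 5, so it suffices to treat $\delta\in[2w,1/2]$. Condition on $R$ and $V$. Put $\tau=\delta-wV\in[w,1/2]$, $q=\tau/R\le1/2$, and
$$\phi(a)=\nu_R\{a\rho>\tau\}+\xi_R\{\rho+aR>\tau\}.$$
This function is absolutely continuous, and almost everywhere
$$\tau^\beta\phi'(a)/\beta=a^{\beta-1}1(q<a<2\tau/w)+(1-a/q)^{-\beta}1(q-1<a<q).$$
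For $-1<a<1/2$, the same expression evaluated at $1-a$ equals $(1-a)^{\beta-1}$. We compare the two derivatives.

- On $(q,1/2)$, we have $a^{\beta-1}\ge(1-a)^{\beta-1}$.
- On $(0,q)$, we have $(1-a/q)^{-\beta}\ge(1-a)^{-\beta}\ge(1-a)^{\beta-1}$, because $\beta\ge1/2$.
- On $(q-1,0)$, both of the last inequalities are reversed.
- Below $q-1$, we have $\phi'(a)=0\le\phi'(1-a)$.

Thus $\phi(a)+\phi(1-a)$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,1/2]$. By symmetry it is minimized at 0 and 1, which proves the first claim.

The mass of $\xi_R$ is at most $1/(1-\beta)$. Evaluating the $\nu_R$ terms gives
$$\phi(a)+\phi(1-a)-\phi(0)-\phi(1)\ge\tau^{-\beta}\big[\min(2,a_+)^\beta+\min\{2,(1-a)_+\}^\beta-1\big]-C .$$
Since $\beta<1$, the bracket is bounded below by a positive constant for bad $a$. The second claim follows from $\tau\le4w$ when $w$ is small. ∎

We next repair the thresholds in $(1/2,5)$. Fix $a^*\in\{0,1\}$ and write $S=s+a^*y$. Let $Q$ be the uniform law on $[1/4,6]\times[-1/8,1/8]$. For a set $H$, define
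$$\mathrm{pen}(H)=\inf_{\delta^*}\int_{H\triangle\{S>\delta^*\}}|S-\delta^*|\,dQ .$$

**Lemma 5.** *There are a constant $C_1\ge1$, the same for both values of $a^*$, and a signed measure $T$ with $|dT/dQ|\le C_1$ and zero $S$-marginal, such that every $H=\{\theta_1s+ay>\delta\}$ satisfies:*

*(a) $\sigma(H)-T(H)+C_1\mathrm{pen}(H)\ge0$ if $\theta_1=1$; and*

*(b) $-T(H)+C_1\mathrm{pen}(H)\ge0$ if $\theta_1\le0$, or if $\theta_1=1$ and $\delta\notin(1/2,5)$.*

*Proof.* For $|a|\le2$ and $\delta\in[1/4,6]$, write $\tau=\delta-wV$. Then
$$\Phi(a,\delta)=E_V\Big[g_1(a/\tau)+\int_0^1\beta\rho^{-\beta}g_2\{(\rho+a)/\tau\}\,d\rho\Big],$$
where $g_1(x)=E(x_+^\beta-R^{-\beta})_+$ and $g_2(x)=E\{R^{-\beta}1(Rx>1)\}$ are twice continuously differentiable. Hence $\Phi$ and its derivatives up to order two are bounded on this range, uniformly in $w$.

Put $b(\delta)=\partial_a\psi(a^*,\delta)$ on $[1/4,6]$. By Lemma 4, $a^*$ minimizes $\psi(\cdot,\delta)$ when $\delta\notin(1/2,5)$, so $b$ vanishes there. Extend $b$ by zero to $\mathbb R$. Both $b$ and $b'$ are bounded.

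Let $T$ have Lebesgue density $c_0\,y\,b(S)\,1(|y|\le1/16)$, where $c_0\int_{-1/16}^{1/16}y^2dy=1$. Its $S$-marginal is zero by symmetry in $y$. It is supported in the convex set $\mathcal K=\{|y|\le1/16,\ 1/2\le S\le5\}$, so $T(H)=0$ unless the boundary of $H$ meets $\mathcal K$. In all cases $|T(H)|\le C$. For $\theta_1=1$, Taylor expansion gives
$$T(H)=c_0\int_{-1/16}^{1/16}y\int_{\delta-(a-a^*)y}^\infty b(x)\,dx\,dy=b(\delta)(a-a^*)+O\{(a-a^*)^2\}. \tag{B1}$$

Suppose that the boundary of $H$ passes through $x_0\in\mathcal K$. The disc $O$ of radius $1/16$ about $x_0$ lies in the support of $Q$. Both $H$ and $H_0=\{S>S(x_0)\}$ bisect it. Hence, for every $\delta^*$,
$$\int_O(S-\delta^*)\{1(S>\delta^*)-1_H\}\,dQ\ \ge\ \int_O S\,(1_{H_0}-1_H)\,dQ\ \ge\ c(1-\cos\varphi),$$
where $\varphi$ is the angle between the inner normals of $H$ and $H_0$. It follows that $\mathrm{pen}(H)\ge c$ if $\theta_1\le0$, and $\mathrm{pen}(H)\ge c\min\{1,(a-a^*)^2\}$ if $\theta_1=1$.

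Together with (B1), this proves (b). Lemma 4 then gives (a) for $\delta\notin(1/2,5)$.

For $\delta\in(1/2,5)$, the boundary contains $(\delta,0)\in\mathcal K$. If $|a-a^*|\le1$, the linear terms of $\psi$ and (B1) cancel, giving $\sigma(H)-T(H)\ge-C(a-a^*)^2$. Otherwise, $\sigma(H)-T(H)\ge-\Gamma_1(H)-|T(H)|\ge-C$. This proves (a). ∎

*Proof of Theorem 2.*

**The coloring problem.** It is NP-complete to decide whether a 3-uniform hypergraph has a 2-coloring with no monochromatic edge (Lovász, 1973). Label the vertices $2,\dots,p$, and let $e_1,\dots,e_p$ be the standard basis. Let $\mathcal Z$ contain $e_2,\dots,e_p$ and the vector $e_i+e_j+e_k-e_1$ for each edge $\{i,j,k\}$. Its size is $N\le p^3$.

A valid coloring gives $\theta^*\in\{1\}\times\{0,1\}^{p-1}$ with $\theta^{*\top}z\in\{0,1\}$ for all $z\in\mathcal Z$. Conversely, suppose that $\theta_1=1$ and no $\theta^\top z$ is bad. After rounding $\theta_2,\dots,\theta_p$, each edge sum is an integer within $1/2$ of $\{1,2\}$, so the rounded vector is a valid coloring.

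**Parameters.** Choose $\beta$ with $1-\beta<\gamma-r/2$. Constants may now depend on $t$, $\alpha$ and $\beta$, but not on $p$ or $n$. For a sufficiently small constant $c_1>0$, set
$$(L,\mu,\eta)=\begin{cases}(1,\ 1/4,\ c_1n^{-1/2}),&\alpha\ge2,\\ (n^{1/\alpha},\ c_1/n,\ c_1),&1\le\alpha<2,\end{cases}$$
$$h=\eta\mu/C_1,\qquad w=n^{-r/2}/(4L),\qquad \varepsilon=hw^{-\beta}.$$
In both cases $hL\asymp n^{-r}$, $w\to0$ and $w\ge1/(4n)$. Hence
$$\varepsilon/(wL)\asymp w^{1-\beta}\to0,\qquad \varepsilon\ge cn^{-r/2-(1-\beta)}. \tag{B2}$$
We take $n$ large throughout.

**The distributions.** Let $U_+$ be uniform on the segment $(1/(2L),1/L)\times\{0\}$, and let $U_-$ be its reflection through the origin. In the plane, define
$$F_1=(2h/t)\Gamma_1+\mu Q+\lambda_+U_+,$$
$$F_0=\{t+\eta(\bar S-S)\}F_1+h(\sigma-T)+\lambda_-U_- .$$
Here $\bar S=\int S\,dF_1=\int s\,dF_1$, and $\lambda_\pm$ make the total masses one. None of $\bar S$, $\lambda_\pm$ and $F_1$ depends on $a^*$. We have $\lambda_+\ge1/2$ and $\lambda_-=1-t-O(\varepsilon)$.

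Under $F_1$, we have $2w<S<7$ almost surely. Also $h|T|\le\eta\mu Q$. So for $\eta\le t/16$, the first term of $F_0$ covers the negative parts $h\Gamma_1$ and $h|T|$, and $F_0$ is a probability measure.

Suppose the hypergraph has a valid coloring $\theta^*$. Draw $z$ uniformly from $\mathcal Z$, draw $(s,y)$ from $F_d$ with $a^*=\theta^{*\top}z$, and set $X=L(se_1+yz)$. We keep the names $F_0,F_1$ for the resulting laws on $\mathbb R^p$. Then $S=\theta^{*\top}X/L$.

**Conditions (2) and (3).** The measures $U_\pm$ give $\|X\|_1\le1$. All other points have $\|X\|_1\le L(|s|+4|y|)\le20L$. This settles the case $\alpha\ge2$. For $\alpha<2$, we have $\int\rho^\alpha d\nu_R\le C$ because $\alpha>\beta$. Hence $E\|X\|_1^\alpha\le1+CL^\alpha(h+\mu)\le2$ in each group.

Let $\theta\in\Theta$. Because of the shift $wV$, the measures $h\Gamma_d$ contribute $O\{\varepsilon/(wL)\}=o(1)$ to the density of $\theta^\top X$. The measures $U_\pm$ contribute at most 2 each, and $Q$ at most 1. Since $F_0\le2F_1+h\Gamma_0+U_-$, condition (3) holds.

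**Condition (4).** The $S$-marginals of $\sigma$ and $T$ vanish above $2w$. There the ratio of the control density of $S$ to the case density is $t+\eta(\bar S-S)$, which is decreasing. There are no cases below $2w$. So the ROC curve of $\theta^*$ is concave and passes through $(t,1)$.

Let $H$ be the positive region of any linear rule, and let $H_z$ be its preimage in the plane indexed by $z$. Choose $H^*=\{S>\delta^*\}$ with $\delta^*\ge2w$ and $F_1(H^*)=F_1(H)$. Then
$$\int S(1_{H^*}-1_H)\,dF_1=\int_{H\triangle H^*}|S-\delta^*|\,dF_1\ge\frac\mu N\sum_z\mathrm{pen}(H_z).$$
Since $\eta\mu=C_1h$, it follows that
$$F_0(H)-F_0(H^*)\ge\frac hN\sum_z\big\{\sigma(H_z)-T(H_z)+C_1\mathrm{pen}(H_z)\big\}+\lambda_-U_-(H), \tag{B3}$$
where $T$ and $\mathrm{pen}$ use $a^*=\theta^{*\top}z$.

If $\theta_1>0$, the right side is nonnegative by Lemma 5(a). If $\theta_1\le0$, Lemma 5(b) bounds it below by $\lambda_-U_-(H)-h\Gamma_1(H)$. In that case, if $H$ contains a positive multiple of $e_1$, then $U_-(H)=1$ and the bound is at least $(1-t)/2$. Otherwise $\Gamma_1(H)=0$. Thus $F_0(H)\ge F_0(H^*)$ always, and $\theta^*$ dominates every linear rule.

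**An accurate rule reveals a coloring.** Suppose a rule has loss $\ell\le c_2\varepsilon/N$, where $c_2$ is a small constant. Its TPR is at least $1-\ell$, so $F_0(H^*)\ge t-2\ell$. The left side of (B3) is therefore at most $3\ell$.

The region $H$ meets the support of $U_+$, so the preceding paragraph excludes $\theta_1\le0$. Rescale so that $\theta_1=1$. Cases on the first axis with $2w<s<4w$ have probability at least
$$(2h/t)\{(2w)^{-\beta}-(3w)^{-\beta}\}\ge c\varepsilon,$$
so $\delta/L\le4w$. If some $\theta^\top z$ were bad, Lemmas 4 and 5(b) would make the right side of (B3) at least $chw^{-\beta}/N=c\varepsilon/N$. This is impossible for small $c_2$. Hence rounding $\theta$ gives a valid coloring.

**Simulating the data.** Define $F_0'$ like $F_0$, but with $S$ replaced by $s$ and $T$ deleted. This law does not depend on the coloring. In each plane, $F_0'\ge(t/2)\mu Q$ and $|F_0-F_0'|\le2\eta\mu Q$, so
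$$\chi^2(F_0\,\|\,F_0')\le8\eta^2\mu/t .$$
Embedding and mixing over $z$ do not increase this divergence. Since $n\eta^2\mu\le c_1^2$, Pinsker's inequality shows that $n$ controls from $F_0'$ are within total variation $1/10$ of $n$ controls from $F_0$.

Rounded samples from $F_0'$ and $F_1$ can be generated in polynomial time, with total variation error at most $1/10$. Indeed, the mixture weights are explicit integrals of fixed dimension and are needed only to inverse-polynomial accuracy. The components can be sampled by inversion and rejection. In each component, every coordinate is either zero or has polynomially bounded density, so $O\{\log(np)\}$ extra binary places determine its rounding with high probability.

By (B2) and the choice of $\beta$, we can take $n$ polynomial in $p$ with $Cp^Cn^{-\gamma}\le c_2\varepsilon/(10p^3)$. Run the assumed procedure on the simulated data, rescale and round its output, and accept only if the result is a valid coloring. A colorable hypergraph is accepted with probability at least $7/10$, by Markov's inequality and the two total variation bounds. Any other hypergraph is always rejected. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

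## Appendix C: Proof of Proposition 1

Use $\mathcal Z$ and $V$ from Appendix B. Let a case be $(1+V)e_1$. For a control, choose $z\in\mathcal Z$ uniformly, choose one of $\pm20z$ and $\pm20(e_1-z)$ uniformly, and add $Ve_1$. Conditions (2) and (3) hold, and $\|X\|_1\le101$.

Consider a rule with positive TPR. If $\theta_1\le0$, its FPR is at least $1/2$. If $\theta_1=1$, its threshold is below 2. For each $z$, at least one of the four control types is then always positive, and at least two are if $\theta^\top z$ is bad. So the FPR is at least $1/4$, and it is at least $1/4+1/(4N)$ if some $\theta^\top z$ is bad.

A valid coloring $\theta^*$ with threshold 1 has FPR $1/4$ and TPR 1, so its curve dominates every linear rule. Any rule with loss below $1/(4N)$ yields a valid coloring. A positive exponent would achieve this with high probability from polynomially many observations, giving $\mathrm{NP}=\mathrm{RP}$. ∎
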